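\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\epi{\operatorname{epi}}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Optimality conditions at infinity: an elementary proof]{An elementary proof of the optimality conditions at infinity for nonsmooth minimax programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tuyen, Bae and Kim proved a Karush--Kuhn--Tucker condition at infinity for constrained minimax problems whose data are Lipschitz at infinity. We give a one-page proof of their theorem, under the same hypotheses, directly from the definitions. The multipliers, the subgradients and the normal vector are read off from the minimizers of one explicit function. Neither Ekeland's principle nor any calculus rule for subdifferentials or normal cones is needed. The argument also applies to vector optimization.
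\end{abstract}

\maketitle

\section{Introduction}

This note concerns the minimax problem
\begin{equation}\label{P}
\min_{x\in\F}\ \max_{1\le i\le m} f_i(x),\qquad
\F:=\{x\in\Omega\mid g_j(x)\le 0,\ j=1,\dots,p\},\tag{P}
\end{equation}
with a closed set $\Omega\subset\R^n$ and lower semicontinuous (l.s.c.) functions $f_i$, $g_j$.

A minimizing sequence of \eqref{P} may escape to infinity, leaving no point at which to write a multiplier rule. Pham \cite{Pham} studied this situation for polynomial programs. For nonsmooth data, Nguyen and Pham \cite{NP} introduced Clarke normals and subgradients at infinity. Kim, Nguyen and Pham \cite{KNP} developed the limiting counterparts, their calculus, and optimality conditions for constrained problems with one objective; see also \cite{Tuyen}. With these tools, Tuyen, Bae and Kim \cite[Theorem~3.1]{TBK} obtained a Karush--Kuhn--Tucker (KKT) condition at infinity for \eqref{P}, restated below as Theorem~\ref{main}.

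The proof in \cite{TBK} combines a Fermat rule at infinity, derived from Ekeland's principle, with four calculus results at infinity: for sums, for maxima, for intersections, and for normals to an inequality system. Each of the four rests on the corresponding theorem at finite points. One can shorten this route by applying Ekeland's principle to the maximum of the shifted objectives and the constraints, as in Clarke's proof of the multiplier rule \cite{Clarke}, but the nonsmooth sum and maximum rules are then still needed. The more recent multiplier rules for minimizing sequences of Cuong and Kruger \cite{CK} and Cuong, Kruger and Thao \cite{CKT}, which cover infinite-dimensional spaces, come from a separation theorem that also depends on Ekeland's principle and sum rules.

Our proof uses none of these results. Let $h_1,\dots,h_r$ list all the objective and constraint functions, and let $x_k$ be the minimizing sequence. We minimize
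\[
\sum_{l=1}^r\Big(e^{h_l(z^l)-h_l(x_k)}+\|z^l-x\|^2\Big)+\frac{\|x-x_k\|^2}{\|x_k\|}
\]
over $x\in\Omega$ and $z^1,\dots,z^r\in\R^n$, differentiate in each variable separately, and let $k\to\infty$. The exponentials become the multipliers.

The devices combined here are classical. Quadratic penalties give McShane's proof of the multiplier rule \cite{McShane}. A sum of exponentials produces the multipliers in the variational proof of Gordan's theorem \cite[Section~2.2]{BL} and in the exponential method of multipliers \cite{TB}. Giving each function its own copy of the variable is the usual way to prove fuzzy sum rules and the extremal principle \cite{BZ,M}. In those proofs the copies must be forced together, so that they converge to the reference point. Our observation is that this step is unnecessary at infinity: \emph{points that stay within a bounded distance of each other tend to infinity together}. The coupling weight can therefore be fixed at $1$, and only one limit is taken.

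Section~\ref{S2} recalls the definitions. Section~\ref{S3} contains the proof and a by-product of it. Section~\ref{S4} treats vector optimization, and Section~\ref{S5} concludes.

\section{Preliminaries}\label{S2}

\subsection{Normal cones and subdifferentials}
The norm is Euclidean, and $\mathbb{B}_R$ is the closed ball of radius $R$ about the origin. The outer limit $\Limsup F(x)$ consists of all limits of sequences $v_k\in F(x_k)$, where $x_k$ behaves as indicated under the symbol.

\begin{definition}[see \cite{M}]
Let $\bar x\in S\subset\R^d$. The \emph{regular normal cone} $\widehat N_S(\bar x)$ consists of the vectors $v$ such that
\[
\langle v,x-\bar x\rangle\le o(\|x-\bar x\|)\quad\text{as } x\to\bar x,\ x\in S.
\]
The \emph{limiting normal cone} is $N_S(\bar x):=\Limsup_{x\to\bar x,\,x\in S}\widehat N_S(x)$. The \emph{regular subdifferential} of $h\colon\R^n\to\R$ at $z$ is
\[
\widehat\partial h(z):=\{u\mid (u,-1)\in\widehat N_{\epi h}(z,h(z))\},
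\]
where $\epi h:=\{(z,t)\mid t\ge h(z)\}$.
\end{definition}

We need two standard facts, both immediate from this definition.

\begin{lemma}\label{basic}
\begin{enumerate}[\rm (i)]
\item If a differentiable function $\psi$ attains its minimum over $S$ at $\bar x$, then $-\nabla\psi(\bar x)\in\widehat N_S(\bar x)$.
\item If $h$ is $L$-Lipschitz near $z$ and $u\in\widehat\partial h(z)$, then $\|u\|\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $x\in S$ we have $0\le\psi(x)-\psi(\bar x)=\langle\nabla\psi(\bar x),x-\bar x\rangle+o(\|x-\bar x\|)$.

(ii) For small $t>0$ the point $(z+tu,\,h(z)+tL\|u\|)$ lies in $\epi h$. Hence $t\|u\|^2-tL\|u\|\le o(t)$, and so $\|u\|\le L$.
\end{proof}

\subsection{Normal cones and subdifferentials at infinity}
We write $x\to\infty$ for $\|x\|\to\infty$, and $x\xrightarrow{S}\infty$ if moreover $x\in S$.

\begin{definition}[see \cite{KNP,TBK}]
For an unbounded closed set $\Omega\subset\R^n$ and an l.s.c.\ function $h\colon\R^n\to\R$, put
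\begin{align*}
N_\Omega(\infty)&:=\Limsup_{x\xrightarrow{\Omega}\infty}\widehat N_\Omega(x),\\
\partial h(\infty)&:=\Big\{u\ \Big|\ (u,-1)\in\Limsup_{x\to\infty}N_{\epi h}(x,h(x))\Big\}.
\end{align*}
The function $h$ is \emph{Lipschitz at infinity} if it is $L$-Lipschitz on $\R^n\setminus\mathbb{B}_R$ for some $L,R>0$.
\end{definition}

Since regular normals are limiting normals,
\begin{equation}\label{limit}
z_k\to\infty,\quad u_k\in\widehat\partial h(z_k),\quad u_k\to u
\qquad\Longrightarrow\qquad u\in\partial h(\infty).
\end{equation}

\section{Optimality conditions at infinity}\label{S3}

Let $I:=\{1,\dots,m\}$, $J:=\{1,\dots,p\}$ and $\varphi:=\max_{i\in I}f_i$; the case $p=0$ is allowed. We keep the standing assumptions of \cite{TBK}: the set $\Omega$ is closed, $\F$ is unbounded, the functions $f_i,g_j\colon\R^n\to\R$ are l.s.c.\ and Lipschitz at infinity, and $\varphi_*:=\inf_{\F}\varphi$ is finite.

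\begin{definition}[see \cite{TBK}]
Condition (CQ) \emph{holds at infinity} if no $\beta\in\R^p_+\setminus\{0\}$ satisfies
\[
0\in\sum_{j\in J}\beta_j\partial g_j(\infty)+N_\Omega(\infty).
\]
\end{definition}

\begin{theorem}[{\cite[Theorem~3.1]{TBK}}]\label{main}
Let {\rm (CQ)} hold at infinity, and let $x_k\xrightarrow{\F}\infty$ satisfy $\varphi(x_k)\to\varphi_*$. Then
\begin{equation}\label{KKT}
0\in\sum_{i\in I}\alpha_i\partial f_i(\infty)+\sum_{j\in J}\beta_j\partial g_j(\infty)+N_\Omega(\infty)
\end{equation}
for some $\alpha\in\R^m_+\setminus\{0\}$ and $\beta\in\R^p_+$.
\end{theorem}

\begin{proof}
Write $(h_1,\dots,h_r):=(f_1,\dots,f_m,g_1,\dots,g_p)$, and choose $L,R>0$ such that every $h_l$ is $L$-Lipschitz outside $\mathbb{B}_R$. We may assume that $x_k\ne0$ for all $k$. With $M:=\sup_k\varphi(x_k)-\varphi_*\in[0,\infty)$, we have
\begin{equation}\label{A}
\max_{1\le l\le r}\big(h_l(x)-h_l(x_k)\big)\ge-M
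\end{equation}
for all $x\in\Omega$ and all $k$. Indeed, if $x\notin\F$, then $g_j(x)>0\ge g_j(x_k)$ for some $j$. If $x\in\F$, then $f_i(x)\ge\varphi_*\ge f_i(x_k)-M$ for some $i$.

\smallskip
\emph{Step 1: minimize.} The function
\[
\Phi_k(x,z^1,\dots,z^r):=\sum_{l=1}^r\Big(e^{h_l(z^l)-h_l(x_k)}+\|z^l-x\|^2\Big)+\frac{\|x-x_k\|^2}{\|x_k\|}
\]
is l.s.c.\ and has bounded sublevel sets. It therefore attains its minimum over the closed set $\Omega\times(\R^n)^r$ at some point $(y_k,z_k^1,\dots,z_k^r)$. Put
\[
\lambda_k^l:=e^{h_l(z_k^l)-h_l(x_k)}>0.
\]
All terms of $\Phi_k$ are nonnegative, and $\Phi_k(x_k,\dots,x_k)=r$. So at the minimizer each term is at most $r$, that is,
\begin{equation}\label{bounds}
\lambda_k^l\le r,\qquad \|z_k^l-y_k\|\le\sqrt r,\qquad
\frac{\|y_k-x_k\|}{\|x_k\|}\le\sqrt{\frac{r}{\|x_k\|}}\to0 .
\end{equation}
Thus $y_k\to\infty$ and $z_k^l\to\infty$. After dropping finitely many $k$, all these points lie outside $\mathbb{B}_R$. Then $h_l(z_k^l)\ge h_l(y_k)-L\sqrt r$, and \eqref{A} at $x=y_k$ gives
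\begin{equation}\label{nonzero}
\max_{1\le l\le r}\lambda_k^l\ge e^{-M-L\sqrt r}.
\end{equation}

\smallskip
\emph{Step 2: differentiate.} First vary $z^l$ alone. Since the exponential is increasing, the point $(z_k^l,h_l(z_k^l))$ minimizes the smooth function
\[
(z,t)\mapsto e^{t-h_l(x_k)}+\|z-y_k\|^2
\]
over $\epi h_l$. By Lemma~\ref{basic}(i), $(2(y_k-z_k^l),-\lambda_k^l)$ is a regular normal to $\epi h_l$ at that point. Dividing by $\lambda_k^l$ and using Lemma~\ref{basic}(ii), we get
\[
u_k^l:=\frac{2(y_k-z_k^l)}{\lambda_k^l}\in\widehat\partial h_l(z_k^l),\qquad \|u_k^l\|\le L.
\]
Now vary $x$ alone. As $\Phi_k$ is quadratic in $x$, Lemma~\ref{basic}(i) gives
\begin{equation}\label{normal}
-\sum_{l=1}^r\lambda_k^l u_k^l-\frac{2(y_k-x_k)}{\|x_k\|}\in\widehat N_\Omega(y_k).
\end{equation}

\smallskip
\emph{Step 3: pass to the limit.} Along a subsequence, the bounded sequences $\lambda_k^l$ and $u_k^l$ converge to some $\lambda^l\ge0$ and $u^l$, for every $l$. We have $u^l\in\partial h_l(\infty)$ by \eqref{limit}, and $(\lambda^1,\dots,\lambda^r)\ne0$ by \eqref{nonzero}. The fraction in \eqref{normal} tends to $0$ by \eqref{bounds}, so
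\[
-\sum_{l=1}^r\lambda^l u^l\in N_\Omega(\infty).
\]
This proves \eqref{KKT} with $(\alpha,\beta):=(\lambda^1,\dots,\lambda^r)\ne0$. Finally, if $\alpha$ were zero, then $\beta\ne0$ would violate (CQ).
\end{proof}

The rest of the note draws consequences from this proof.

\begin{remark}\label{rem}
The minimizing property of $x_k$ served only to obtain \eqref{A} for $x\in\F$. Hence, under (CQ), the conclusion of Theorem~\ref{main} holds whenever there are $M\ge0$ and $x_k\xrightarrow{\F}\infty$ satisfying \eqref{A} for all $x\in\F$ and all $k$. For instance, it is enough that $\varphi(x_k)$ be bounded; compare the coercivity theorem in \cite[Section~6]{KNP}. Without (CQ), the proof gives \eqref{KKT} in Fritz John form, that is, with $(\alpha,\beta)\in\R^{m+p}_+\setminus\{0\}$.
\end{remark}

When an inequality constraint is present, a sequence as in Remark~\ref{rem} always exists.

\begin{corollary}\label{cor}
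If $p\ge1$ and {\rm (CQ)} holds at infinity, then the conclusion of Theorem~\ref{main} holds, whether or not some minimizing sequence tends to infinity.
\end{corollary}

\begin{proof}
If $g_1\ge-M$ on $\F$ for some $M\ge0$, take any sequence $x_k\xrightarrow{\F}\infty$. Then $g_1(x)-g_1(x_k)\ge-M$ for all $x\in\F$, and Remark~\ref{rem} applies.

Otherwise, each set $\F_k:=\{x\in\F\mid g_1(x)\le-k\}$ is nonempty. Choose $x_k\in\F_k$ with $\varphi(x_k)\le\inf_{\F_k}\varphi+1$. The l.s.c.\ function $g_1$ is bounded below on every ball, so $x_k\to\infty$. For $x\in\F_k$ we have $f_i(x)\ge f_i(x_k)-1$ for some $i$, while for $x\in\F\setminus\F_k$ we have $g_1(x)>g_1(x_k)$. Thus Remark~\ref{rem} applies with $M=1$.
\end{proof}

The existence criterion \cite[Theorem~3.2]{TBK} assumes (CQ) together with a condition that rules out the conclusion of Theorem~\ref{main}. By Corollary~\ref{cor}, under the standing assumptions these hypotheses can be met only when $p=0$. The next example shows the difference between the two cases.

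\begin{example}
Let $\Omega=\R$, $m=p=1$, $f_1(x)=|x|$ and $g_1(x)=-x$. Then $\partial f_1(\infty)=\{-1,1\}$, $\partial g_1(\infty)=\{-1\}$ and $N_\Omega(\infty)=\{0\}$, so (CQ) holds. Every minimizing sequence converges to $0$, and yet \eqref{KKT} holds with $\alpha_1=\beta_1=1$. If the constraint is removed, \eqref{KKT} fails for every $\alpha_1>0$.
\end{example}

\section{Applications to vector optimization problems}\label{S4}

With the same data and $f:=(f_1,\dots,f_m)$, consider
\begin{equation}\label{VP}
\mathrm{Min}_{\R^m_+}\{f(x)\mid x\in\F\}.\tag{VP}
\end{equation}

\begin{definition}
A vector $\bar y\in\operatorname{cl}f(\F)$ is a \emph{weak Pareto value} of \eqref{VP} if every $x\in\F$ satisfies $f_i(x)\ge\bar y_i$ for some $i\in I$. A point $\bar x\in\F$ is a \emph{weak Pareto solution} if $f(\bar x)$ is such a value.
\end{definition}

Case (a) below is \cite[Theorem~4.1]{TBK}, and case (b) yields the boundedness assertion of \cite[Theorem~4.2]{TBK}.

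\begin{theorem}
Let {\rm (CQ)} hold at infinity and let $x_k\xrightarrow{\F}\infty$. Suppose that either
\begin{enumerate}[\rm (a)]
\item $f(x_k)$ converges to a weak Pareto value $\bar y$ of \eqref{VP}, or
\item every $x_k$ is a weak Pareto solution of \eqref{VP}.
\end{enumerate}
Then \eqref{KKT} holds for some $\alpha\in\R^m_+\setminus\{0\}$ and $\beta\in\R^p_+$.
\end{theorem}

\begin{proof}
By the definition of a weak Pareto value, \eqref{A} holds for all $x\in\F$, with $M:=\sup_k\|f(x_k)-\bar y\|$ in case (a) and $M:=0$ in case (b). Apply Remark~\ref{rem}.
\end{proof}

\section{Conclusions}\label{S5}

The KKT theorem at infinity of Tuyen, Bae and Kim follows from compactness in finite dimensions and the first-order condition for a smooth function on a set. The proof needs the sequence $x_k$ to be optimal only up to a bounded error, in the sense of \eqref{A}, and so it covers minimax and vector problems together. Corollary~\ref{cor} shows that, with inequality constraints, \eqref{KKT} must be supplemented by further information if it is to detect minimizing sequences that escape to infinity.

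\end{document}
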